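# Exact Rates for the Logarithmic Loss of Lipschitz-Markov Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax regret, under logarithmic loss, of time-homogeneous Markov predictors of order $k\ge1$ on $[0,1]$. Their conditional log-densities are Lipschitz functions of the past and range over a class whose uniform metric entropy is $O(\varepsilon^{-a})$. For these predictors Cesa-Bianchi and Lugosi stated the bound $O(n^{s/(s+2)})$, where $s=a+k$. We show that this bound holds in general only if $s<2$, and we find the best possible bound in all remaining cases. It is $n^{1-1/s}$ for $s>2$, and $\sqrt n\,(\ln n)^{3/4}$ for $a=k=1$. For convex classes of densities whose Hellinger entropy is also of order $\varepsilon^{-a}$, the numbers $a$ and $k$ determine the regret up to constant factors, unless $a=k=1$. In that case every rate $\sqrt n\,(\ln n)^\theta$ with $0\le\theta\le3/4$ occurs. Lipschitz densities give $\theta=1/2$ and Zygmund densities give $\theta=3/4$, the exponents of the two classical matching theorems in the plane.

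**Keywords:** Universal prediction, minimax regret, Markov experts, metric entropy, lower bounds, optimal matching.

## 1. Introduction

A forecaster reads numbers $y_1,\ldots,y_n\in[0,1]$ in order. Before each one it announces a density, and it is charged the negative logarithm of that density at the number which appears. Nothing is assumed about the origin of the sequence. The forecaster's regret is the amount by which its total charge exceeds that of the best member of a given class of "experts".

Shtarkov [13] found an exact formula for the smallest regret that can be guaranteed. Opper and Haussler [10] bounded it through metric entropy when the experts ignore the past, and Cesa-Bianchi and Lugosi [4] removed that restriction. The nonparametric example with memory in [4] is the class of *Lipschitz-Markov predictors*. Here we determine how large the regret of this class can be.

**Definitions.** An expert is a density on $[0,1]^n$. The *minimax regret* of a class $\mathcal F$ of experts is

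$$R_n(\mathcal F)=\inf_p\sup_{y^n}\ln\frac{\sup_{f\in\mathcal F}f(y^n)}{p(y^n)},$$

where $p$ ranges over all densities on $[0,1]^n$. We write $N_\rho(T,\varepsilon)$ for the smallest size of an $\varepsilon$-net of $T$ in the metric $\rho$. Nets are taken inside $T$. Allowing outside points changes the radius by at most a factor of two.

Let $\mathcal C$ be a class of positive densities on $[0,1]$, and let $\rho(p,q)=\sup_y|\ln p(y)-\ln q(y)|$. As in [4], we assume that for some $a,c_0>0$,

$$\ln N_\rho(\mathcal C,\varepsilon)\le c_0\,\varepsilon^{-a}\qquad\text{for all }\varepsilon>0.\tag{1}$$

Fix an integer $k\ge1$ and put $s=a+k$. A *kernel* assigns a density $f(\cdot\mid x)\in\mathcal C$ to each $x\in[0,1]^k$, subject to

$$\rho\big(f(\cdot\mid x),f(\cdot\mid x')\big)\le|x-x'|,$$

where $|\cdot|$ is the maximum norm. It defines the expert

$$f(y^n)=\prod_{t=1}^nf(y_t\mid x_t),\qquad x_t=(y_{t-k},\ldots,y_{t-1}),$$

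with $y_t=0$ for $t\le0$. The class of all these experts is $\mathcal F_k(\mathcal C)$. The same kernel is used at all times, as the covering estimate in [4] requires. Our lower bounds remain valid if the kernel may vary with time, since the class then grows.

We call $\mathcal C$ *regular with exponent $a$* if it is convex, satisfies (1), and, for some $c_1>0$ and all small $\varepsilon$, contains at least $\exp(c_1\varepsilon^{-a})$ densities at mutual Hellinger distance at least $\varepsilon$. The Hellinger distance is $(\int(\sqrt p-\sqrt q)^2)^{1/2}$. Regular classes exist for every $a>0$ (see the Appendix).

Section 4.2 of [4] states that (1) implies $R_n(\mathcal F_k(\mathcal C))=O(n^{s/(s+2)})$. However, the entropy integral behind this statement diverges for $s\ge2$, and the statement itself then fails. It fails for every $k\ge1$ for Lipschitz densities, the instance proposed in [4]. We prove that the best bound implied by (1) is

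$$\Psi_s(n)=\begin{cases}n^{s/(s+2)}&\text{if }s<2,\\ \sqrt n\,(\ln n)^{3/4}&\text{if }s=2,\text{ that is, }a=k=1,\\ n^{1-1/s}&\text{if }s>2.\end{cases}$$

For $s\ne2$ every regular class attains this rate. For $s=2$ regular classes realize every power of the logarithm from $0$ to $3/4$.

The two polynomial rates are familiar. Rakhlin and Sridharan [11] found them for the square loss. For the logarithmic loss, after work in [12] and [2], Jia, Polyanskiy, and Rakhlin [6] obtained them up to logarithmic factors. Their upper bounds concern finite alphabets, and their lower bounds concern binary outcomes with side information chosen by an adversary. Mourtada [9] characterized the regret up to constants for Gaussian location experts, which have no memory. Our bounds are tight up to constants and use no side information.

The main contribution is the critical case $s=2$, where the whole question lies in the logarithm. Truncating the entropy integral gives $\sqrt n\ln n$ there, while packing arguments give $\sqrt n$. The exponents $1/2$ and $3/4$ that we find are those of the matching theorems of Ajtai, Komlós, and Tusnády [1] and of Leighton and Shor [8]. We borrow ideas from both, and from Talagrand's account of them [14].

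Section 2 reduces the regret to the supremum of a linear process. Section 3 states the theorems, proves the upper bounds, and gives the construction behind the critical lower bounds. Section 4 applies these tools to specific classes. Section 5 proves the lower bound for arbitrary regular classes.

## 2. Shtarkov's theorem, linearization

Throughout, $n$ is large, and $c,C$ denote positive constants which may change from line to line. They may depend on $k$ and on the classes considered, but not on $n$ or $\varepsilon$. The symbol $\asymp$ means equality up to such constants. All classes below are separable in the uniform norm, so their suprema are measurable. We use two known results.

PROPOSITION 1. *(Shtarkov, [13]) Suppose that $\sup_{\mathcal F}f$ is integrable, and let $p^*$ be the density proportional to it. Then for every $y^n$,*

$$R_n(\mathcal F)=\ln\int\sup_{\mathcal F}f=\ln\frac{\sup_{\mathcal F}f(y^n)}{p^*(y^n)}.$$

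PROPOSITION 2. *([4], Theorem 3 and Proposition 4; part (ii) is Dudley's bound.)*

*(i) Let $d(f,g)^2=\sum_t\sup_{y^t}\big(\ln f(y_t\mid y^{t-1})-\ln g(y_t\mid y^{t-1})\big)^2$. For every $\varepsilon>0$,*

$$R_n(\mathcal F)\le\ln N_d(\mathcal F,\varepsilon)+24\int_0^\varepsilon\sqrt{\ln N_d(\mathcal F,\delta)}\,d\delta.$$

*(ii) Let $(T,d')$ be a finite metric space. If zero mean variables $Z_u$, $u\in T$, satisfy $\mathbf Ee^{\lambda(Z_u-Z_v)}\le e^{\lambda^2d'(u,v)^2/2}$ for all $u,v$ and $\lambda>0$, then $\mathbf E\max_TZ_u\le12\int_0^\infty\sqrt{\ln N_{d'}(T,\delta)}\,d\delta$.*

Taking $\varepsilon$ large in (1) shows that $\mathcal C$ has a finite $\rho$-diameter $D$. Fix $p_0\in\mathcal C$ and let $P$ be its distribution. Write $\|\cdot\|_2$ for the norm of $L^2(P)$, and $N_\infty$ for covering numbers in the uniform norm. A function of $y$ is *centered* if its $P$-integral is zero. The set $\mathcal U=\{p/p_0-1:p\in\mathcal C\}$ consists of centered functions, and

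$$e^{-D}\rho(p,q)\le\|(p-q)/p_0\|_\infty\le e^D\rho(p,q)\qquad(p,q\in\mathcal C).$$

For a set $\mathcal W$ of functions of $y$, let $\mathrm{Lip}_L(\mathcal W)$ be the set of maps $u:[0,1]^k\to\mathcal W$ with $\|u(x)-u(x')\|_\infty\le L|x-x'|$. We also write $u(x,y)$ for $u(x)(y)$. Every kernel has the form $f=p_0(1+u)$ with $u\in\mathrm{Lip}_{e^D}(\mathcal U)$.

LEMMA 3. *Assume (1). Let $Y^n$ have the density $p^*$ of the class $\mathcal F_k(\mathcal C)$, and put*

$$X_t=(Y_{t-k},\ldots,Y_{t-1}),\qquad r_t=\frac{p_0(Y_t)}{p^*(Y_t\mid Y^{t-1})},\qquad M(u)=\sum_{t=1}^nr_t\,u(X_t,Y_t).$$

*Then $1/K\le r_t\le K$ with $K=e^{2(k+1)D}$, and*

$$R_n(\mathcal F_k(\mathcal C))\le\mathbf E\sup\{M(u):u\in\mathrm{Lip}_{e^D}(\mathcal U)\}.$$

**Proof.** Let $G(y^n)=\sup_f\prod_tf(y_t\mid x_t)/p_0(y_t)$. Each coordinate enters at most $k+1$ factors, all of which lie in $[e^{-D},e^D]$. So changing one coordinate changes $G$ by a factor of at most $K$. The same holds for the function $G_t(y^t)$ obtained by integrating the later coordinates against $P$. The bounds on $r_t$ follow from

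$$\frac{p^*(y_t\mid y^{t-1})}{p_0(y_t)}=\frac{G_t(y^t)}{\int G_t(y^{t-1},y)\,P(dy)}.$$

By Proposition 1 and $\ln z\le z-1$, with suprema over kernels,

$$R_n=\sup_u\sum_t\ln\big(r_t(1+u(X_t,Y_t))\big)\le\sup_uM(u)+\sum_t(r_t-1).$$

Take expectations and use $\mathbf Er_t=1$. □

Averaging under $p^*$ is the device of [4, Lemma 5]. The Markov structure adds the bounds on $r_t$. If $u(x)$ is centered for every $x$, then

$$\mathbf E[r_tu(X_t,Y_t)\mid Y^{t-1}]=0,\qquad\mathbf E[r_t^2u(X_t,Y_t)^2\mid Y^{t-1}]\le K\|u(X_t)\|_2^2.\tag{2}$$

For lower bounds we use independent outcomes instead. Let $p_1\in\mathcal C$, and suppose that $p_1(1+u)$ is a kernel for each $u$ in a finite set $T$, with $\|u\|_\infty\le\eta\le1/2$. If $Y_1,\ldots,Y_n$ are independent with density $p_1$, then

$$R_n(\mathcal F_k(\mathcal C))\ge\ln\mathbf E\max_{u\in T}\prod_t\big(1+u(X_t,Y_t)\big)\ge\mathbf E\max_{u\in T}\sum_tu(X_t,Y_t)-n\eta^2.\tag{3}$$

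This follows from Proposition 1, Jensen's inequality, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$.

## 3. Main results

THEOREM 4. *If $\mathcal C$ satisfies (1) and $k\ge1$, then $R_n(\mathcal F_k(\mathcal C))\le C\,\Psi_s(n)$.*

THEOREM 5. *If $\mathcal C$ is regular with exponent $a$ and $k\ge1$, then*

$$R_n(\mathcal F_k(\mathcal C))\ge c\max\{n^{s/(s+2)},\,n^{1-1/s}\}.$$

*In particular, $R_n(\mathcal F_k(\mathcal C))\asymp\Psi_s(n)$ whenever $s\ne2$.*

Let $\mathcal C_{\rm Lip}$ be the class of all 1-Lipschitz densities on $[0,1]$. They take values in $[1/2,3/2]$. The larger *Zygmund class* $\mathcal C_{\rm Zyg}$ consists of the continuous densities with values in $[1/2,3/2]$ such that $|p(y+h)-2p(y)+p(y-h)|\le2h$ whenever $0\le y-h<y+h\le1$.

THEOREM 6. *The classes $\mathcal C_{\rm Lip}$ and $\mathcal C_{\rm Zyg}$ are regular with exponent 1, and*

$$R_n(\mathcal F_1(\mathcal C_{\rm Lip}))\asymp\sqrt n\,(\ln n)^{1/2},\qquad R_n(\mathcal F_1(\mathcal C_{\rm Zyg}))\asymp\sqrt n\,(\ln n)^{3/4}.$$

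*For every $\theta\in[0,3/4]$ there is a class $\mathcal C_\theta$, regular with exponent 1 and independent of $n$, such that $R_n(\mathcal F_1(\mathcal C_\theta))\asymp\sqrt n\,(\ln n)^\theta$.*

**Remark.** By Theorems 4 and 5, no exponent outside $[0,3/4]$ is possible for a regular class with $a=k=1$. By (10) and Lemma 10 below, all these classes satisfy $\ln N_d(\mathcal F_1(\mathcal C),\varepsilon\sqrt n)\asymp\varepsilon^{-2}$ for small $\varepsilon$. Thus the order of the entropy in the metric of [4] does not distinguish them.

### 3.1. Upper bounds

We begin with $k=1$ and the process of Lemma 3. Put $J=\lfloor\log_2\sqrt n\rfloor$, and let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals.

Since $p_0$ may be unbounded, we change variables by $\tau(x)=(x+P[0,x])/2$. This is a homeomorphism of $[0,1]$ with a 2-Lipschitz inverse, and $P(\tau^{-1}I)\le2|I|$ for every interval $I$. If $p_0\equiv1$, then $\tau$ is the identity. Define

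$$N_I=\#\{t\le n:\tau(X_t)\in I\},\qquad A=\max_{I\in\mathcal D_J}\frac{N_I}{n|I|}.$$

Given the past, $\tau(Y_t)$ falls in $I$ with probability at most $2K|I|$. Hence $\mathbf Ee^{N_I}\le\exp(1+4Kn|I|)$, and so $\mathbf E\max_{\mathcal D_J}N_I\le J\ln2+1+4Kn2^{-J}$. As $n2^{-J}\ge\sqrt n$, we obtain

$$\mathbf EA\le C,\qquad N_I\le An|I|\quad\text{for all }I\in\mathcal D_j,\ j\le J.\tag{4}$$

For such an interval $I$, take a weight $\chi:[0,1]\to[0,1]$ which vanishes outside $I$. For a bounded centered function $v$, let

$$M_I(v)=\sum_tr_t\,\chi(\tau(X_t))\,v(Y_t).$$

The weight at time $t$ is determined by $Y^{t-1}$. Successive conditioning with (2) therefore gives, for $\lambda>0$,

$$\mathbf E\exp\big(\lambda M_I(v)-\lambda^2K^2\|v\|_\infty^2N_I/2\big)\le1,\tag{5}$$

$$\mathbf E\exp\big(\lambda M_I(v)-\lambda^2K\|v\|_2^2N_I\big)\le1\qquad\text{if }\lambda K\|v\|_\infty\le1.\tag{6}$$

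The first uses Hoeffding's lemma, and the second uses $e^z\le1+z+z^2$ for $|z|\le1$. Recall that $\mathbf E\max_{i\le N}Z_i\le\ln N$ whenever each $\mathbf Ee^{Z_i}\le1$. Optimizing $\lambda$ in (5) and using (4), we get for every finite set $T$ of bounded centered functions

$$\mathbf E\max_{v\in T}M_I(v)\le C\max_{v\in T}\|v\|_\infty\sqrt{n|I|\ln|T|}.\tag{7}$$

Now let $T$ be a set of bounded centered functions with $\ln N_\infty(T,\varepsilon)\le Cb/\varepsilon$ for all $\varepsilon\le\sigma$. Let $\pi$ send each point to its nearest neighbor in a minimal $\sigma$-net. Write $v-\pi v$ as a telescoping sum along nets of radii $\sigma2^{-i}$. The $i$-th difference has norm at most $2\sigma2^{-i}$ and takes at most $\exp(Cb2^i/\sigma)$ values. Summing (7) over $i$ gives

$$\mathbf E\sup_{v\in T}M_I(v-\pi v)\le C\sqrt{n|I|\,b\,\sigma}.\tag{8}$$

LEMMA 7. *Let $k=1$ and let $M$ be as in Lemma 3. Let $L\ge1$ and $1=b_0\ge b_1\ge\cdots>0$. Let $\mathcal W$ be a set of centered functions, bounded by $L$, such that $\ln N_\infty(\mathcal W,\varepsilon)\le C_0b_j/\varepsilon$ for all $j\ge0$ and $\varepsilon\le2^{-j}$. Then*

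$$\mathbf E\sup_{u\in\mathrm{Lip}_L(\mathcal W)}M(u)\le C\sqrt n\,\Big(\sum_{j=0}^Jb_j^{2/3}\Big)^{3/4},$$

*where $C$ depends only on $K$, $L$, and $C_0$.*

**Remark.** Ordinary chaining gives $\sqrt n$ times the $\ell_1$ norm of $(\sqrt{b_j})_{j\le J}$. The lemma replaces this norm by the $\ell_{4/3}$ norm. The Zygmund class shows that $4/3$ cannot be increased. As in the Leighton-Shor theorem, the saving arises because all scales share a single bound on the squared slope.

**Proof.** Put

$$B=\sum_{j\le J}b_j^{2/3},\qquad Q=\sqrt n\,B^{3/4},\qquad\delta_j=b_j^{1/3}B^{-1/2}.$$

Then $\sum_{j\le J}\delta_j^2=1$. Let $m$ be the largest integer with $2^{-m}\ge Q/n$. Since $\sqrt n\le Q\le n$, we have $0\le m\le J$.

The map $\tilde u=u\circ\tau^{-1}$ is $2L$-Lipschitz. Replace it by its piecewise linear interpolant at the multiples of $2^{-m}$. This changes $M(u)$ by at most $2KLn2^{-m}\le CQ$. The interpolant is

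$$(1-x)\,\tilde u(0)+x\,\tilde u(1)+\sum_{j<m}\sum_{I\in\mathcal D_j}\Lambda_I(x)\,v_I.$$

Here $\Lambda_I$ is the tent of height one over $I$, and $v_I$ is the value of $\tilde u$ at the midpoint of $I$ minus the average of its values at the endpoints. By (7) and (8), with $I=[0,1]$ and $\sigma=1$, the first two terms contribute at most $C\sqrt n$ to the expected supremum.

The derivatives $\Lambda_I'$ are orthogonal to each other and to constants, and $\int(\Lambda_I')^2=4/|I|$. For each $y$ the interpolant has slope at most $2L$ in absolute value, so $\sum_Iv_I(y)^2/|I|\le L^2$. Integrating over $y$,

$$\sum_I\|v_I\|_2^2/|I|\le L^2.\tag{9}$$

For $I\in\mathcal D_j$, the coefficient $v_I$ belongs to the set $\mathcal W_j$ of functions $w-(w'+w'')/2$, with $w,w',w''\in\mathcal W$, whose uniform norm is at most $L2^{-j}$. We have $N_\infty(\mathcal W_j,\varepsilon)\le N_\infty(\mathcal W,\varepsilon/4)^3$. Let $T_j$ be a minimal net of $\mathcal W_j$ of radius $\sigma_j=\delta_j2^{-j}$, and let $\pi_j$ be the nearest point map. Use the weight $\Lambda_I$ in $M_I$. By (8),

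$$\sum_{j<m}\sum_{I\in\mathcal D_j}\mathbf E\sup_{v\in\mathcal W_j}M_I(v-\pi_jv)\le C\sqrt n\sum_{j\le J}\sqrt{b_j\delta_j}=CQ.$$

It remains to bound $\sum_IM_I(\pi_jv_I)$. Set $\lambda_j=Q4^j/(KLn)$ and

$$\Xi_I=\max_{v\in T_j}\big(M_I(v)-\lambda_jK\|v\|_2^2N_I\big)\qquad(I\in\mathcal D_j).$$

For $v\in T_j$ and $j<m$ we have $\lambda_jK\|v\|_\infty\le Q2^j/n\le1$. Thus (6) gives $\mathbf E\,\Xi_I\le\lambda_j^{-1}\ln|T_j|$, and

$$\sum_I\mathbf E\,\Xi_I\le\sum_{j<m}2^j\cdot\frac{KLn}{Q4^j}\cdot\frac{Cb_j2^j}{\delta_j}\le\frac{CnB^{3/2}}Q=CQ.$$

Finally, $\|\pi_jv_I\|_2^2\le2\|v_I\|_2^2+2\sigma_j^2$. So by (4) and (9), for every $u$,

$$\sum_I\big(M_I(\pi_jv_I)-\Xi_I\big)\le\frac{AQ}L\sum_I\frac{\|\pi_jv_I\|_2^2}{|I|}\le\frac{AQ}L\Big(2L^2+2\sum_{j<m}\delta_j^2\Big)\le CAQ.$$

Since $\mathbf EA\le C$, every contribution is at most $CQ$. □

**Proof. (Theorem 4)** For $s=2$, apply Lemma 3 and then Lemma 7 with $\mathcal W=\mathcal U$ and all $b_j=1$.

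For the other cases, let $L=e^D$ and divide $[0,1]^k$ into $\lceil L/\varepsilon\rceil^k$ equal cubes. Round the value of $u$ at the center of each cube to an $\varepsilon$-net of $\mathcal U$. Two maps with the same rounded values are within $4\varepsilon$ of each other. Hence, for $\varepsilon\le1$,

$$\ln N_\infty(\mathrm{Lip}_L(\mathcal U),\varepsilon)\le C\varepsilon^{-s},\qquad\ln N_d(\mathcal F_k(\mathcal C),\varepsilon\sqrt n)\le C\varepsilon^{-s}.\tag{10}$$

If $s<2$, the calculation of [4] applies. Proposition 2(i) gives $R_n\le C(\varepsilon^{-s}+\sqrt n\,\varepsilon^{1-s/2})$, and we take $\varepsilon=n^{-1/(s+2)}$.

If $s>2$, replace $u$ in Lemma 3 by a point of a minimal $\varepsilon$-net, at a cost of at most $Kn\varepsilon$. By (2) and Hoeffding's lemma, $M$ satisfies the hypothesis of Proposition 2(ii) in the metric $K\sqrt n\,\|u-v\|_\infty$. Therefore

$$R_n\le Kn\varepsilon+C\sqrt n\int_0^C\max(\delta,\varepsilon)^{-s/2}\,d\delta\le C\big(n\varepsilon+\sqrt n\,\varepsilon^{1-s/2}\big).$$

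Take $\varepsilon=n^{-1/s}$. □

### 3.2. A multiscale construction

The next lemma adapts the stopping construction of Ajtai, Komlós, and Tusnády [1] (see also [14, Chapter 4]) to consecutive pairs of outcomes. The construction controls second differences better than first differences, by a factor of $\sqrt{\ln n}$. We exploit this by stretching it in the direction of the past. Write $\ell=\ln n$, and let $\Delta_h^2$ denote the second difference in $y$ with step $h$.

LEMMA 8. *Let $Y_0=0$ and let $Y_1,\ldots,Y_n$ be independent and uniform on $[0,1]$. There are absolute constants $c,C$ with the following property. For all large $n$ and all $\beta\in[\ell^{-2},1]$ there is a finite set $T$ of smooth functions $u$ on $[0,1]^2$, vanishing for $y\ge1/2$ and satisfying $\int_0^1u(x,y)\,dy=0$, such that*

$$|\partial_xu|\le C,\quad|\partial_yu|\le C\beta\sqrt\ell,\quad|\Delta_h^2u|\le C\beta\min(h,\,n^{2/5}h^2),\quad|u|\le Cn^{-1/3},\tag{11}$$

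*and*

$$\mathbf E\max_{u\in T}\sum_{t=1}^nu(Y_{t-1},Y_t)\ge c\sqrt{n\beta}\;\ell^{3/4}.$$

**Proof.** Fix a nonzero smooth function $g$ on the line, supported in $[0,1]$, with $\int g=0$ and $|g|,|g'|\le1$. Let $w$ be the power of two in $(\beta\sqrt\ell/2,\,\beta\sqrt\ell\,]$. We use the levels $j$ with $n^{1/3}\le2^j\le n^{2/5}$, whose number is of order $\ell$.

At level $j$, tile $[0,1]\times[0,1/2]$ by rectangles $R$ of width $w2^{-j}$ and height $2^{-j}$. There are $m_j=4^j/(2w)$ of them, and their area satisfies $n|R|\ge1$. If $(x_R,y_R)$ is the lower left corner of $R$, put

$$\psi_R(x,y)=2^{-j}\,g\Big(\frac{x-x_R}{w2^{-j}}\Big)\,g\Big(\frac{y-y_R}{2^{-j}}\Big),\qquad S_R=\sum_{t=1}^n\psi_R(Y_{t-1},Y_t).$$

The first term of $S_R$ vanishes, and the others are martingale differences. So

$$\sigma_j^2:=\mathbf ES_R^2=(n-1)\int\psi_R^2\asymp n4^{-j}|R|.$$

The terms with even $t$ are independent, and so are those with odd $t$. Hence $\mathbf ES_R^4\le C(\sigma_j^4+n16^{-j}|R|)\le C\sigma_j^4$. By Hölder's inequality, $\mathbf E|S_R|\ge\kappa\sigma_j$ for an absolute constant $\kappa>0$.

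For arbitrary coefficients $\omega_R\in\{-1,0,1\}$, let $\varphi_j$ be the sum of $\omega_R\psi_R$ over level $j$, and let $\varphi_{<j}$ be the sum of $\varphi_i$ over the earlier levels. Write $\nabla_w=(w\partial_x,\partial_y)$, and measure its size in the Euclidean norm. In the coordinates $(x/w,y)$ the rectangles are squares, which makes the following facts immediate.

- We have $|\nabla_w\varphi_j|\le C$.
- The integral of $\nabla_w\varphi_j$ over each rectangle of level $j$ is zero.
- For $i<j$, the oscillation of $\nabla_w\varphi_i$ on such a rectangle is at most $C2^{i-j}$.

They imply $|\int\langle\nabla_w\varphi_i,\nabla_w\varphi_j\rangle|\le C2^{-|i-j|}$. Consequently, whatever the coefficients,

$$\int|\nabla_w\varphi_{<j}|^2\le C\ell,\qquad\operatorname{osc}_R\nabla_w\varphi_{<j}\le C\quad\text{for $R$ of level }j.\tag{12}$$

Now choose the coefficients from coarse to fine, using a constant $H\ge1$ to be fixed below. *Accept* a rectangle $R$ of level $j$ if $|\nabla_w\varphi_{<j}|\le H\sqrt\ell$ at its center, and then put $\omega_R=\operatorname{sign}S_R$. Otherwise *reject* it and put $\omega_R=0$.

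On a rejected rectangle the partial sum does not change. On an accepted one its new gradient is at most $H\sqrt\ell+C$. By induction, the full sum $\varphi=\sum_j\varphi_j$ satisfies

$$|\nabla_w\varphi|\le H\sqrt\ell+C.\tag{13}$$

For large $n$, (12) shows that $|\nabla_w\varphi_{<j}|\ge H\sqrt\ell/2$ throughout each rejected rectangle. The integral bound in (12) then shows that, for every sample, the fraction rejected at each level is at most $C/H^2$. Fix $H$ so that this fraction is at most $\kappa^2/4$. Summing over level $j$ and applying the Cauchy-Schwarz inequality to the rejected rectangles,

$$\mathbf E\sum_R\omega_RS_R\ge\sum_R\mathbf E|S_R|-\mathbf E\Big(\frac{\kappa^2m_j}4\sum_RS_R^2\Big)^{1/2}\ge\frac\kappa2\,m_j\sigma_j\asymp\sqrt{n/w}.$$

Let $T$ be the set of all possible values of $u=\beta\varphi$. Summing over the levels, the expected maximum is at least $c\beta\ell\sqrt{n/w}\ge c\sqrt{n\beta}\,\ell^{3/4}$.

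The first two bounds in (11) follow from (13). The other two follow by summing $|\Delta_h^2\varphi_j|\le C\min(2^{-j},2^jh^2)$ and $|\varphi_j|\le2^{-j}$ over the levels. □

## 4. Applications

The three examples of this section prove Theorem 6. In all of them $p_0\equiv1$ and the densities lie in $[1/2,3/2]$. So $\rho$ is comparable to the uniform distance, and the Hellinger distance is comparable to the $L^2$ distance.

For lower bounds we use $1+\eta u$, with $u$ from Lemma 8 and a small constant $\eta>0$. By (11), $|\partial_x\ln(1+\eta u)|\le1$. Thus $1+\eta u$ is a kernel provided that all its sections $1+\eta u(x)$ belong to $\mathcal C$. If this holds for every $u\in T$, then (3) gives

$$R_n(\mathcal F_1(\mathcal C))\ge c\sqrt{n\beta}\;\ell^{3/4}-Cn^{1/3}.\tag{14}$$

For $\gamma\ge0$, let $\mathcal Z_\gamma$ be the set of continuous centered functions $z$ on $[0,1]$ with

$$|z|\le1/2,\qquad|\Delta_h^2z|\le2h/\ln^\gamma(e/h).$$

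Expand $z$ in the tents $\Lambda_I$. The affine part has two bounded coefficients, and the coefficients of level $j$ are at most $C2^{-j}(j+1)^{-\gamma}$ in absolute value. Lemma 11(i) of the Appendix gives

$$\ln N_\infty(\mathcal Z_\gamma,\varepsilon)\le\frac C{\varepsilon\ln^\gamma(e/\varepsilon)}\qquad(\varepsilon\le1).\tag{15}$$

### 4.1. Classical smoothness classes

The classes $\mathcal C_{\rm Lip}\subset\mathcal C_{\rm Zyg}=1+\mathcal Z_0$ are convex, and by (15) they satisfy (1) with $a=1$. Both contain the densities $1+2^{-j}\sum_{0\le i<2^j}\pm g(2^jy-i)$. By Lemma 11(ii), both are regular with exponent 1.

**Example: Zygmund densities.** Take $\beta=1$. The third bound in (11) puts the sections of $1+\eta u$ in $\mathcal C_{\rm Zyg}$. So (14) and Theorem 4 give

$$R_n(\mathcal F_1(\mathcal C_{\rm Zyg}))\asymp\sqrt n\,(\ln n)^{3/4}.$$

**Example: Lipschitz densities.** Take $\beta=\ell^{-1/2}$. The second bound in (11) puts the sections in $\mathcal C_{\rm Lip}$, and (14) gives $R_n\ge c\sqrt{n\ln n}$.

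For the upper bound we use the Fourier argument of Bobkov and Ledoux [3]. Each $u$ in Lemma 3 is now $C$-Lipschitz on the unit square. Extend it to a function which is even and 2-periodic in each variable, and expand

$$u=\sum_m\hat u_me_m,\qquad e_m(x,y)=\cos(\pi m_1x)\cos(\pi m_2y).$$

Only indices with $m_2\ge1$ occur, so $\mathbf EM(e_m)^2\le Kn$ by (2). With $\|m\|^2=m_1^2+m_2^2$, Parseval's identity for the gradient gives $\sum\|m\|^2\hat u_m^2\le C$.

Convolve $u$ with a Gaussian of variance $1/n$ in each coordinate. This changes $u$ by at most $C/\sqrt n$, and it multiplies $\hat u_m$ by $e^{-\pi^2\|m\|^2/(2n)}$. By the Cauchy-Schwarz inequality,

$$\mathbf E\sup_uM(u)\le C\sqrt n+C\Big(n\sum_{m\ne0}\frac{e^{-\pi^2\|m\|^2/n}}{\|m\|^2}\Big)^{1/2}\le C\sqrt{n\ln n}.$$

Together with Theorems 4 and 5, this gives

$$R_n(\mathcal F_k(\mathcal C_{\rm Lip}))\asymp\begin{cases}\sqrt{n\ln n}&\text{if }k=1,\\ n^{k/(k+1)}&\text{if }k\ge2.\end{cases}$$

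For every $k\ge1$ this exceeds the order $n^{(k+1)/(k+3)}$ stated in [4].

### 4.2. Classes with a prescribed exponent

We first build a regular class for which no logarithm appears. Its scales depend on independent digits of the outcome, so that their slopes cannot cancel.

**Example: Independent scales.** Using disjoint groups of binary digits of $2y-1$, define functions $\iota_j,\xi_j$, $j\ge0$, on $(1/2,1]$. Under the uniform distribution they are independent, with $\iota_j$ uniform on $\{1,\ldots,2^j\}$ and $\xi_j$ uniform on $\{-1,1\}$. Let $E_j$ be the span of the $2^j$ functions $\xi_j\mathbf 1\{\iota_j=i\}$, extended by zero to $[0,1/2]$. Every finite pattern of digits occurs, so every absolutely convergent series with $v_j\in E_j$ satisfies

$$\Big\|\sum_jv_j\Big\|_\infty=\sum_j\|v_j\|_\infty.\tag{16}$$

Define the convex set

$$\mathcal V=\Big\{\sum_jv_j:\ v_j\in E_j,\ \sum_j2^j\|v_j\|_\infty\le\tfrac12\Big\}.$$

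By Lemma 11, the class $1+\mathcal V$ is regular with exponent 1. We claim that for each fixed $L$, and for the process of Lemma 3 associated with any class $\mathcal C$ satisfying (1), with $k=1$ and $p_0\equiv1$,

$$\mathbf E\sup_{u\in\mathrm{Lip}_L(\mathcal V)}M(u)\le C\sqrt n.\tag{17}$$

Write $u(x)=\sum_ju_j(x)$ with $u_j(x)\in E_j$. Let $L_j$ be the length of the curve $u_j$ in the uniform norm, and put $\alpha_j=2^j\int_0^1\|u_j(x)\|_\infty\,dx$. Then $\sum_j\alpha_j\le1/2$, and (16) gives $\sum_jL_j\le L$.

Let $\Pi_i$ denote averaging in $x$ over the intervals of $\mathcal D_i$. Replacing $u$ by

$$\bar u=\sum_{j\le J}\Pi_Ju_j=\sum_{j\le J}\Big(\Pi_ju_j+\sum_{j<i\le J}(\Pi_i-\Pi_{i-1})u_j\Big)$$

changes $M(u)$ by at most $Kn(L+1)2^{-J}\le C\sqrt n$. The norms of the values of $\Pi_ju_j$ on the intervals of $\mathcal D_j$ sum to at most $\alpha_j$. The value of $(\Pi_i-\Pi_{i-1})u_j$ on $I\in\mathcal D_i$ has norm at most the length of $u_j$ over the parent of $I$, so these norms sum to at most $2L_j$.

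Use the weights $\mathbf 1_I$, and let $\Gamma_{ij}$ be the maximum of $M_I(v)$ over $I\in\mathcal D_i$ and over the $2^{2^j}$ extreme points $v$ of the unit ball of $E_j$. Then

$$M(\bar u)\le\sum_{j\le J}\Big(\alpha_j\Gamma_{jj}+2L_j\sum_{j<i\le J}\Gamma_{ij}\Big).\tag{18}$$

Put $h_{ij}=2^j+i$ and $\lambda_{ij}=(h_{ij}2^i/n)^{1/2}$. Let $Z$ be the maximum of

$$\lambda_{ij}M_I(v)-\lambda_{ij}^2K^2N_I/2-h_{ij}$$

over all $j\le i\le J$ and all $I,v$ as above. By (5), $\mathbf Ee^Z\le\sum_{i,j}(2/e)^{i+2^j}\le C$. Using (4) and $h_{ij}\ge1$, we get

$$\Gamma_{ij}\le A'\sqrt{n2^{-i}h_{ij}},\qquad A'=\max(Z,0)+1+K^2A/2,$$

and $\mathbf EA'\le C$. The sums $\sum_{i\ge j}\sqrt{2^{-i}h_{ij}}$ are bounded uniformly in $j$. So (18) is at most $CA'\sqrt n$, which proves (17).

Set $\mathcal C_0=1+\mathcal V$. By Lemma 3, (17), and Theorem 5, its regret is of order $\sqrt n$.

For $0<\theta\le3/4$, put $\gamma=3/2-2\theta$ and

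$$\mathcal C_\theta=\{1+z+v:\ z\in\mathcal Z_\gamma,\ z=0\text{ on }[1/2,1],\ v\in\mathcal V\}.$$

This class is convex, satisfies (1) with $a=1$, and contains $\mathcal C_0$. It is therefore regular with exponent 1.

Restriction to $y\le1/2$ and to $y>1/2$ splits each $u$ of Lemma 3 into an element of $\mathrm{Lip}_L(\mathcal Z_\gamma)$ and an element of $\mathrm{Lip}_L(\mathcal V)$, where $L=e^D$. The second is handled by (17). By (15), Lemma 7 applies to the first with $b_j=(j+1)^{-\gamma}$. As $2\gamma/3<1$,

$$R_n(\mathcal F_1(\mathcal C_\theta))\le C\sqrt n\,\ell^{(3/4)(1-2\gamma/3)}+C\sqrt n\le C\sqrt n\,\ell^\theta.$$

For the lower bound take $\beta=\ell^{-\gamma}$. If $h\ge1/n$, then $\beta h\le Ch/\ln^\gamma(e/h)$. If $h<1/n$, then $n^{2/5}h^2\le h^{3/2}\le Ch/\ln^\gamma(e/h)$. So by (11), for small $\eta$ the sections of $1+\eta u$ belong to $\mathcal C_\theta$. Now (14) gives $R_n\ge c\sqrt n\,\ell^{3/4-\gamma/2}=c\sqrt n\,\ell^\theta$. This completes the proof of Theorem 6. □

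## 5. Lower bounds for regular classes

It remains to prove Theorem 5. Both of its bounds come from one packing of the kernels. The first is a Hellinger packing argument of the kind used by Haussler and Opper [5]. The second uses Sudakov minoration for random signs.

PROPOSITION 9. *(Talagrand, see [14, Chapter 6]) Let $b_1,\ldots,b_N\in\mathbb R^m$ have mutual Euclidean distances at least $\alpha$, and let their coordinates be at most $\beta$ in absolute value. If the $\xi_t$ are independent uniform signs, then for a universal constant $c>0$,*

$$\mathbf E\max_i\sum_t\xi_tb_{i,t}\ge c\min\big(\alpha\sqrt{\ln N},\ \alpha^2/\beta\big).$$

LEMMA 10. *Let $\mathcal C$ be regular with exponent $a$. For every small $\varepsilon$ there are a density $p_1\in\mathcal C$, with distribution $P_1$, and at least $\exp(c\varepsilon^{-s})$ kernels $f_i=p_1(1+u_i)$ such that*

$$\|u_i\|_\infty\le C\varepsilon,\qquad\int(u_i-u_j)^2\,dP_1^{k+1}\ge c\varepsilon^2\quad(i\ne j).$$

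**Proof.** Choose $H$ with $c_0H^{-a}\le c_1/2$, and cover $\mathcal C$ by a minimal family of $\rho$-balls of radius $H\varepsilon$. One ball contains $q\ge\exp(c_1\varepsilon^{-a}/2)$ densities $p_1,\ldots,p_q$ at mutual Hellinger distance at least $\varepsilon$. For small $\varepsilon$, the functions $z_i=p_i/p_1-1$ satisfy $\|z_i\|_\infty\le C_1\varepsilon\le1/2$ and $\int(z_i-z_j)^2\,dP_1\ge2\varepsilon^2$ for $i\ne j$.

Divide $[0,1]$ into $m=\lfloor1/(12C_1\varepsilon)\rfloor$ equal intervals. Fix $\eta>0$ such that $\{p_0<\eta\}$ has Lebesgue measure at most $1/12$. For at least $m/2$ of the intervals, the middle third has $P$-measure at least $\eta/(6m)$. Since $P_1\ge e^{-D}P$, the products of these intervals form $m'\ge(m/2)^k$ cubes $Q$ whose central parts have $P_1^k$-measure at least $cm^{-k}$.

For each such cube take a $3m$-Lipschitz function $\chi_Q$ with values in $[0,1]$, equal to one on the central part and to zero off the interior of $Q$. For a word $\omega\in\{1,\ldots,q\}^{m'}$, let

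$$u_\omega(x,y)=\sum_Q\chi_Q(x)\,z_{\omega(Q)}(y).$$

By convexity, $p_1(1+u_\omega(x))\in\mathcal C$ for every $x$. Also $|u_\omega|\le1/2$, and $u_\omega$ is Lipschitz in $x$ with constant at most $6mC_1\varepsilon\le1/2$. So $p_1(1+u_\omega)$ is a kernel.

A Hamming ball of radius $m'/2$ holds at most $2^{m'}q^{m'/2}$ words. For $q\ge16$, greedy selection therefore gives at least $q^{m'/4}\ge\exp(c\varepsilon^{-s})$ words, any two of which differ in at least $m'/2$ places. Each such place adds at least $cm^{-k}\varepsilon^2$ to the squared distance. □

**Proof. (Theorem 5)** *The first bound.* Apply Lemma 10 with $\varepsilon=n^{-1/(s+2)}$, so that $n\varepsilon^2=\varepsilon^{-s}$. Fix $i\ne j$. Given any past, integrate $\prod_t\sqrt{f_i(y_t\mid x_t)f_j(y_t\mid x_t)}$ over a block of $k+1$ consecutive outcomes.

If $x$ denotes the first $k$ of these outcomes, the integral over the last one is at most $1-\frac1{12}\int(u_i(x)-u_j(x))^2\,dP_1$. The first $k$ factors define a measure in $x$ which has mass at most one and dominates $2^{-k}P_1^k$. So the block integral is at most $1-c\varepsilon^2$. Iterating over the blocks,

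$$\int\min(f_i,f_j)\le\int\sqrt{f_if_j}\le e^{-c_2n\varepsilon^2}$$

for some $c_2>0$, where the integrals are over $[0,1]^n$.

Keep $N=\lfloor e^{c_3n\varepsilon^2}\rfloor$ of the kernels, with a sufficiently small constant $c_3\in(0,c_2]$. Since $\max_if_i\ge\sum_if_i-\sum_{i<j}\min(f_i,f_j)$, we get $\int\max_if_i\ge N/2$. By Proposition 1, $R_n\ge\ln(N/2)\ge cn^{s/(s+2)}$.

*The second bound.* Apply Lemma 10 with $\varepsilon=n^{-1/s}$. Keep $N=\lfloor e^{c_4n}\rfloor$ of the kernels, where $c_4>0$ is a small constant. Let $T$ be the set of midpoints of the first $\lfloor n/(2k+1)\rfloor$ consecutive blocks of $2k+1$ times.

Take independent samples $Y^n$ and $(Y'_t)_{t\in T}$ from $P_1$, and independent uniform signs $(\xi_t)_{t\in T}$. Form a new sequence by replacing $Y_t$ with $Y'_t$ whenever $t\in T$ and $\xi_t=-1$. The new sequence again has distribution $P_1^n$. Let $S_i$ be the sum in (3) for $u_i$, evaluated on it.

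No term of $S_i$ involves two times in $T$. Hence

$$S_i=A_i+\sum_{t\in T}\xi_tb_{i,t},$$

where $A_i$ and $b_{i,t}$ do not depend on the signs. Explicitly, $2b_{i,t}$ is $\sum_{l=0}^ku_i(X_{t+l},Y_{t+l})$ minus the same sum with $Y'_t$ in place of $Y_t$. Thus $|b_{i,t}|\le C\varepsilon$. The vectors $(b_{i,t})_{i\le N}$ are independent for different $t$, because they depend on disjoint blocks.

Given $Y^t$ and $Y'_t$, the terms with $l\ge1$ have mean zero. By Jensen's inequality,

$$\mathbf E(b_{i,t}-b_{j,t})^2\ge\frac12\int(u_i-u_j)^2\,dP_1^{k+1}\ge c\varepsilon^2.$$

If $c_4$ is small enough, Hoeffding's inequality and a union bound show that, with probability at least $3/4$,

$$\sum_{t\in T}(b_{i,t}-b_{j,t})^2\ge cn\varepsilon^2\qquad\text{for all }i\ne j.$$

Since $S_i$ is a sum of martingale differences, $\mathbf EA_i^2\le\mathbf ES_i^2\le Cn\varepsilon^2$. Apply Markov's inequality to $N^{-1}\sum_iA_i^2$. With probability at least $3/4$, at least half of the indices satisfy $|A_i|\le C\sqrt n\,\varepsilon$.

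Both events occur with probability at least $1/2$. When they do, apply Proposition 9 to those indices, conditionally on the two samples. It gives

$$\mathbf E_\xi\max_iS_i\ge cn\varepsilon-C\sqrt n\,\varepsilon.$$

Finally, add the constant kernel $p_1$, for which $u=0$, so that the maximum is never negative. Then (3) yields

$$R_n\ge cn\varepsilon-C\sqrt n\,\varepsilon-Cn\varepsilon^2\ge cn^{1-1/s}.$$

□

## Appendix

The following estimates are of the classical type found in Kolmogorov and Tikhomirov [7].

LEMMA 11. *For each $j\ge0$, let $e_{j,1},\ldots,e_{j,2^j}$ be functions on $[0,1]$, bounded by one, at most one of which is nonzero at any point. Let $a>0$, $\gamma\ge0$, and $\varepsilon_j=2^{-j/a}(j+1)^{-\gamma}$.*

*(i) The set $\mathcal W$ of all series $\sum_{j,i}\omega_{j,i}e_{j,i}$ with $|\omega_{j,i}|\le C_0\varepsilon_j$ satisfies $\ln N_\infty(\mathcal W,\varepsilon)\le C\big(\varepsilon\ln^\gamma(e/\varepsilon)\big)^{-a}$ for $\varepsilon\le1$.*

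*(ii) If $\int_0^1e_{j,i}^2\ge\eta2^{-j}$ for all $i$, then among the functions $\sum_i\pm e_{j,i}$ there are at least $\exp(2^j/8)$ at mutual $L^2$ distance at least $\sqrt\eta$.*

**Proof.** (i) Discard the levels above $m$. At each level $j\le m$, round the coefficients toward zero to multiples of $\varepsilon_m2^{j-m}$. The total error is at most $C\varepsilon_m$. A rounded coefficient of level $j$ takes at most $C^{1+m-j}$ values, so the logarithm of the number of rounded series is at most

$$C\sum_{j\le m}2^j(1+m-j)\le C2^m.$$

Choose the least $m$ for which the error bound is at most $\varepsilon$. Then $\varepsilon_m\asymp\varepsilon$, $m+1\asymp\ln(e/\varepsilon)$, and $2^m=(\varepsilon_m(m+1)^\gamma)^{-a}$.

(ii) By Hoeffding's inequality, a Hamming ball of radius $2^j/4$ holds at most a fraction $\exp(-2^j/8)$ of all sign vectors. Select greedily vectors which differ in at least $2^j/4$ places. Each such place adds at least $4\eta2^{-j}$ to the squared distance. □

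To obtain a regular class with any exponent $a>0$, let the $e_{j,i}$ be the Haar functions with values $0,\pm1$. Take $\gamma=0$ and $C_0=(1-2^{-1/a})/2$. Then $1+\mathcal W$ is a convex class of densities with values in $[1/2,3/2]$, and the two parts of the lemma give the two entropy conditions.
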